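\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb, amsmath}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\prob}{\mathbb P}
\newcommand{\expec}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\define}[1]{\textbf{#1}}

\begin{document}

\title[Asymptotic elasticity and duality]{Asymptotic elasticity and duality for homothetic stochastic differential utility}
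\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when the stochastic differential dual of Matoussi and Xing is valid in every market. The aggregator is homothetic, strictly concave in consumption, and satisfies the Inada conditions. In any semimartingale market where both problems are feasible, the primal value is at least the dual value. The opposite inequality, usually the easy one, holds in all markets if and only if the aggregator satisfies an asymptotic elasticity condition. The same condition characterizes uniqueness of nonvanishing utility processes of class (D). Epstein-Zin utility satisfies it exactly when the elasticity of intertemporal substitution differs from one. Whenever it fails, there is a complete market without risk premium in which a bounded utility exceeds the dual bound by any prescribed factor in certainty equivalent. The condition is not needed for duality when the interest rate is bounded from below and the aggregator is convex or concave in utility.
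\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The stochastic differential utility of \cite{DE} evaluates a consumption stream by solving a backward equation. Most applications use a homothetic aggregator, and in particular the Epstein-Zin aggregator with risk aversion $\gamma$ and elasticity of intertemporal substitution (EIS) $\psi$. The associated consumption and investment problems have been studied by \cite{SS99, SS03}, \cite{KSS}, and \cite{Xing}, among others. The case $\psi=1$ is a common benchmark because it often has explicit solutions, cf. \cite{CV}.

\cite{MX16} attach to a homothetic aggregator a second backward equation, driven by a state price density, and call its solution the stochastic differential dual. Their Proposition 2.9 bounds the primal value by the dual value, provided that an endogenous discount rate is admissible. They check this hypothesis for Epstein-Zin aggregators whose discount rate is bounded from below, and prove equality of the two values in some Brownian models. The published version, \cite{MX18}, covers $\gamma\psi\geq1$, $\psi>1$ and $\gamma\psi\leq1$, $\psi<1$. For $\gamma,\psi>1$, \cite{FTZ} extend the equality to non-Markovian models with exponential moments. The dual has also been used to study stability by \cite{MM}, and forward preferences by \cite{BMZ}.

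For time-additive utility, the reach of the dual approach is known exactly: \cite{KS} identify asymptotic elasticity as the condition on the utility under which the standard conclusions hold in all markets. This paper answers the corresponding question for the identity between the primal value and the stochastic differential dual. A homothetic aggregator is described by one concave function $h$ of the ratio of consumption to certainty equivalent. Under the Inada conditions on $h$, the identity holds in every semimartingale market where both problems are feasible if and only if
\begin{equation}\label{eq:AE}\tag{AE}
 \sup_{x>0}\ \frac{(1-\gamma)\,h(x)}{1+x h'(x)}<\infty .
\end{equation}
Unlike the condition of Kramkov and Schachermayer, this is a \emph{lower} bound on an elasticity. It holds for every Epstein-Zin aggregator with $\psi\neq1$, including those whose discount rate is unbounded from below, and it fails for $\psi=1$.

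Duality fails in an unexpected direction. In a feasible market the dual value never lies above the primal value, whether or not \eqref{eq:AE} holds. Without \eqref{eq:AE} it can lie far below, so that the dual is no longer an upper bound. We construct such a market for every aggregator violating \eqref{eq:AE}. It is complete, has no risk premium, and the utility and dual processes in it are bounded. For $\psi=1$ and $\gamma>1$ the aggregator meets all structural assumptions of \cite{MX16}, so their hypothesis on the discount rate cannot be removed. The cause is that both backward equations have several solutions. Selecting the smallest ones restores duality. So does a lower bound on the interest rate, if $\gamma<1$ or the aggregator is convex or concave in utility. Our results concern values and uniqueness; we do not study the existence of optimizers.

Multiplicity of recursive utilities is known over an infinite horizon; see the utility bubbles and improper solutions of \cite{HHJ1, HHJ2}, and \cite{Chr} for unit EIS in discrete time. Our horizon is finite, the bequest is strictly positive, and no solution vanishes. The uniqueness theorem of \cite{SS99} assumes that consumption has all moments, whereas ours needs no such condition. Several tools are borrowed. The comparison argument combines the power transformation of \cite{SS99} with the monotonicity used for sublinear elliptic equations, cf. \cite{BK}. Passing from a dual optimizer to a primal plan through a first order condition follows \cite{KS}. The example is built on the classical doubling martingale.

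Section \ref{sec:dual} introduces the two problems and discusses \eqref{eq:AE}. Section \ref{sec:main} states the results, first for general markets, then for the example, and last for interest rates bounded from below. The appendix contains the proofs.

\section{Dual problem}\label{sec:dual}

\subsection{General setting}
Fix $T<\infty$ and a probability space with a filtration $(\F_t)_{0\leq t\leq T}$ which satisfies the usual conditions and has $\F_0$ trivial. All processes are progressively measurable, $\expec_t$ denotes expectation given $\F_t$, and ``a.e.'' refers to $\prob\otimes(dt+\delta_T)$. For nonnegative processes set
\[
 \ip{\xi}{\eta}:=\expec\Big[\int_0^T\xi_t\eta_t\,dt+\xi_T\eta_T\Big].
\]
Fix the risk aversion $0<\gamma\neq1$ and put
\[
 p:=1-\gamma,\qquad q:=\tfrac{\gamma-1}{\gamma},\qquad\text{so that}\quad \tfrac1p+\tfrac1q=1.
\]
Call $H:(0,\infty)\to\Real$ an \define{Inada function} if it is $C^1$ and strictly concave, with $H'(0+)=\infty$ and $H'(\infty)=0$. Its conjugate $H^\circ(z):=\inf_{x>0}(xz-H(x))$ is again an Inada function, $(H^\circ)^\circ=H$, and
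\begin{equation}\label{eq:young}
 H(x)+H^\circ(z)\leq xz,\quad\text{with equality iff } z=H'(x),\text{ iff }x=(H^\circ)'(z).
\end{equation}

\begin{ass}\label{ass:h}
The bequest utility is $U_T(c)=c^p/p$, and for an Inada function $h$ the aggregator is
\[
 f(c,u)=pu\;h\big(c\,(pu)^{-1/p}\big),\qquad c>0,\ pu>0.
\]
\end{ass}

This assumption is in force throughout. The formula for $f$ says that $f(sc,s^pu)=s^pf(c,u)$ for $s>0$, which holds under \cite[Assumption 2.5]{MX16}. No convexity in $u$ is assumed. The dual aggregator and terminal function are
\[
 g(d,v):=\sup_{c>0}\big(f(c,v)-dc\big)=-pv\;h^\circ\big(d\,(pv)^{-1/q}\big),\qquad V_T(d):=\tfrac{\gamma}{p}\,d^{\,q}.
\]
For convex $f$, this $g$ is the result of the double Fenchel-Legendre transformation in \cite{MX16}. There, the utility of a stream $c$ and the dual of a scaled state price density $yD$ are solutions of class (D) to
\begin{equation}\label{eq:MX}
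\begin{split}
 U_t&=\expec_t\Big[U_T(c_T)+\int_t^Tf(c_s,U_s)\,ds\Big],\\
 V_t&=\expec_t\Big[V_T(yD_T)+\int_t^Tg\big(yD_s,\tfrac1\gamma V_s\big)\,ds\Big].
\end{split}
\end{equation}
The two equations have the same form, and we treat them together.

\begin{defn}\label{def:sol}
Let $0\neq e<1$, let $H$ be an Inada function, and let $\xi$ be a strictly positive process. An \define{$(e,H)$-solution} for $\xi$ is a c\`adl\`ag process $Y$ of class (D), with $\inf_tY_t>0$ a.s. and $Y_T=\xi_T^e$, such that the \define{rate} $k:=eH(\xi Y^{-1/e})$ has integrable paths and $Y+\int_0^\cdot Y_sk_s\,ds$ is a local martingale.

A \define{utility} for $c$ is $U=Y/p$, where $Y$ is a $(p,h)$-solution for $c$. A \define{dual} for $yD$ is $V=\gamma Y/p$, where $Y$ is a $(q,h^\circ)$-solution for $yD$.
\end{defn}

\begin{rem}\label{rem:def}
This is the local form of \eqref{eq:MX}. If one of $\int_0^TYk^+ds$ and $\int_0^TYk^-ds$ is integrable, localization and the class (D) property show that the other is too, and then \eqref{eq:MX} holds. This is automatic when $h$ is bounded from above or from below, as for Epstein-Zin utility with $\psi\neq1$. All processes in our counterexample also satisfy \eqref{eq:MX}.
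\end{rem}

A \define{market} is a filtered space as above with a semimartingale $S=(S^0,\dots,S^n)$ such that $S,S_->0$ and $S^0_0=1$. A stream $c\geq0$ is \define{financeable} from $w>0$ if, for some predictable $S/S^0$-integrable $\vartheta$, the wealth
\[
 \cW:=S^0\Big(w+\int_0^\cdot\vartheta_s\,d(S_s/S^0_s)-\int_0^\cdot (c_s/S^0_s)\,ds\Big)
\]
is nonnegative and $c_T\leq\cW_T$. The set $\cD$ of \define{state price densities} consists of the c\`adl\`ag $D\geq0$ with $D_0=1$ for which $D\cW+\int_0^\cdot D_sc_s\,ds$ is always a supermartingale. In particular $\ip cD\leq w$. The \define{primal} and \define{dual values} are
\begin{align*}
 \bU&:=\sup\{U_0\;:\; c\text{ is financeable from }w,\ U\text{ is a utility for }c\},\\
 \bV&:=\inf\{V_0+wy\;:\;y>0,\ D\in\cD,\ V\text{ is a dual for }yD\}.
\end{align*}
The market is \define{feasible} if neither set is empty. This does not depend on $w$. The duality inequality of \cite{MX16} reads $\bU\leq\bV$.

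\subsection{Asymptotic elasticity and Epstein-Zin preference}
Say that $(e,H)$ satisfies \eqref{eq:AE} if $eH(x)\leq C(1+xH'(x))$ for some constant $C$ and all $x>0$. Without further mention, \eqref{eq:AE} refers to $(p,h)$. The Epstein-Zin aggregator with discount rate $\delta>0$ and EIS $\psi>0$ is given by
\[
 h(x)=\delta\,\frac{x^{1-1/\psi}-1}{1-1/\psi}\quad\text{if }\psi\neq1,\qquad h(x)=\delta\log x\quad\text{if }\psi=1.
\]

\begin{lem}\label{lem:AE}
The following statements hold.
\begin{enumerate}
\item[(i)] For $\gamma<1$, \eqref{eq:AE} means that $h(\infty)<\infty$ or $\liminf_{x\to\infty}xh'(x)/h(x)>0$. For $\gamma>1$, it means that $h(0+)>-\infty$ or $\liminf_{x\to0}xh'(x)/|h(x)|>0$.
\item[(ii)] $(p,h)$ satisfies \eqref{eq:AE} if and only if $(q,h^\circ)$ does.
\item[(iii)] \eqref{eq:AE} holds if the discount rate $-f_u$ is bounded from below. This is the case when $\gamma>1$ and $f$ is concave in $u$.
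\item[(iv)] The Epstein-Zin aggregator satisfies \eqref{eq:AE} if and only if $\psi\neq1$.
\end{enumerate}
\end{lem}

For $\psi\neq1$, the rate $-f_u$ is bounded from below exactly when $\theta:=\frac{1-\gamma}{1-1/\psi}\leq1$. This is the range treated in \cite{MX18}.

\section{Main results}\label{sec:main}

\subsection{General semimartingale models}
Call a process $\xi$ \define{regular} if $\inf_t\xi_t>0$ and $\int_0^T\xi_t\,dt<\infty$ a.s. Every $D\in\cD$ with $D_T>0$ is regular, because $DS^0$ is a supermartingale.

\begin{lem}\label{lem:min}
If a regular stream has a utility, then it has one whose absolute value is smallest at all times. The same holds for the duals of $yD$, $D\in\cD$.
\end{lem}

Let $\bU_{\min}$ and $\bV_{\min}$ be the values obtained by using only regular streams and these smallest solutions. Our first result needs no condition on $h$ beyond Assumption \ref{ass:h}.

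\begin{thm}\label{thm:hard}
In every feasible market, $\bU\geq\bU_{\min}=\bV_{\min}\geq\bV$.
\end{thm}

A feasible market therefore never has a positive duality gap. Whether it can have a negative one is settled by the main theorem.

\begin{thm}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The aggregator satisfies \eqref{eq:AE}.
\item[(ii)] $\bU\leq\bV$ in every market.
\item[(iii)] $\bU=\bV$ in every feasible market.
\item[(iv)] In every market, each stream has at most one utility.
\item[(v)] In every market, each $yD$ with $y>0$ and $D\in\cD$ has at most one dual.
\end{enumerate}
\end{thm}

Combining this with Lemma \ref{lem:AE} (iv) gives the answer for Epstein-Zin utility.

\begin{cor}
For Epstein-Zin utility with $0<\gamma\neq1$, the identity $\bU=\bV$ holds in every feasible market if and only if $\psi\neq1$.
\end{cor}

\subsection{A model without risk premium}
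The necessity of \eqref{eq:AE} is visible in a small class of models. Let the filtration be generated by a one-dimensional Brownian motion $W$, and let
\begin{equation}\label{eq:model}
 dS^0_t=r_tS^0_t\,dt,\qquad dS^1_t=S^1_t\,(r_t\,dt+dW_t),
\end{equation}
where almost every path of $r$ is bounded. This market is complete, $\prob$ is its martingale measure, and $D=1/S^0$ belongs to $\cD$.

\begin{thm}\label{thm:example}
Suppose that \eqref{eq:AE} fails, and let $w>0$ and $K>1$. There are a model \eqref{eq:model}, a stream $c$ financeable from $w$ with a utility $U$, and a number $y>0$ with a dual $V$ for $y/S^0$, such that:
\begin{enumerate}
\item[(i)] $U_0=U_T(w_1)$ and $V_0+wy=U_T(w_2)$, where $w_1\geq Kw_2>0$. In particular $\bU>\bV$.
\item[(ii)] $U$, $V$, $\int_0^T|f(c_s,U_s)|\,ds$ and $\int_0^T|g(y/S^0_s,V_s/\gamma)|\,ds$ are bounded.
\item[(iii)] Each equation in \eqref{eq:MX} has a second bounded solution, which is also a solution in the sense of Definition \ref{def:sol} and has a different initial value.
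\end{enumerate}
\end{thm}

By (ii), replacing class (D) with an $L^m$ bound on $\sup_t|U_t|$ and $\sup_t|V_t|$ does not restore the inequality, even for $m=\infty$.

The mechanism is the following. Without \eqref{eq:AE}, the rate $ph(x)$ can be very large and yet almost insensitive to the level of utility. An infinite amount of nearly linear compounding then fits into a finite time. A strict local martingale can be carried by both $U$ and $V$, and the compounding keeps them bounded.

\begin{exa}[Unit EIS]
Let $\psi=1$ and $\gamma>1$. Then $f(c,u)=\delta u\,(p\log c-\log(pu))$ is concave in $c$ and convex in $u$. Its felicity function is
\[
 \inf_u\big(f(c,u)+\nu u\big)=\tfrac{c^p}{p}F(\nu),\qquad F(\nu)=\delta e^{\nu/\delta-1},
\]
and both $F/p$ and $F^{1/\gamma}/p$ are concave. Hence Assumptions 2.2, 2.5 and 2.6 of \cite{MX16} hold. By Theorem \ref{thm:example}, these assumptions alone do not imply the duality inequality. The inequality holds in every market as soon as $\psi$ is moved away from $1$, in either direction.
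\end{exa}

\subsection{Models with interest rate bounded from below}
Say that the interest rate is bounded from below if $e^{Rt}S^0_t$ is nondecreasing for some constant $R\geq0$. The risky assets remain arbitrary.

\begin{thm}\label{thm:rate}
Suppose that $\gamma<1$, or that $f$ is convex or concave in $u$. Then $\bU=\bV$ in every feasible market whose interest rate is bounded from below.
\end{thm}

This covers Epstein-Zin utility with $\psi=1$. It also shows that, for these aggregators, the interest rate in Theorem \ref{thm:example} must be unbounded from below.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:AE}]
(i) The function $ph$ can be unbounded from above only at $\infty$ if $\gamma<1$, and only at $0$ if $\gamma>1$. If it is unbounded there, $(1+xh')/|h|$ and $xh'/|h|$ have the same lower limit.

(ii) For $z=h'(x)$ we have $xh'(x)=xz=z(h^\circ)'(z)$ and
\begin{equation}\label{eq:rates}
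 ph(x)=\gamma q\,h^\circ(z)+p\,xz.
\end{equation}

(iii) With $x=c(pu)^{-1/p}$, which decreases in $u$, we have $f_u=ph(x)-xh'(x)$. This gives the first claim. If $f$ is concave in $u$, this expression is nondecreasing in $x$. If also $\gamma>1$, it is at most $ph(1)$ for $x\geq1$, hence for all $x$.

(iv) If $\psi\neq1$, then $|h|\leq(\delta+xh')/|1-1/\psi|$. If $\psi=1$, then $xh'=\delta$ and $ph$ is unbounded from above.
\end{proof}

We write $dX\succeq\beta\,dt$ if $X-\int_0^\cdot\beta_s\,ds$ is a local martingale plus a nondecreasing process, and define $\preceq$ symmetrically. A nonnegative $X$ with $dX\preceq0$ is a supermartingale. We use It\^o's formula in the following form: if $G$ is $C^1$ and convex, then $G(X)-\int_0^\cdot\nabla G(X_{s-})\,dX_s$ is nondecreasing. Tanaka's formula gives the same for $x^+$ and $|x|$. Localizing $e^{Ct}\Psi_t$ shows that
\begin{equation}\label{eq:zero}
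 \Psi\geq0\text{ of class (D)},\quad\Psi_T=0,\quad d\Psi\succeq-C\Psi\,dt\qquad\Longrightarrow\qquad\Psi=0.
\end{equation}

Given $(e,H)$ and $\xi$, set $\kappa_t(v):=eH(\xi_tv^{-1/e})$. Then
\begin{equation}\label{eq:kappa}
 v\kappa_t'(v)=-xH'(x)<0,\qquad\text{where } x=\xi_tv^{-1/e}.
\end{equation}
An \define{$(e,H)$-supersolution} for $\xi$ is a c\`adl\`ag $\overline Y$ with $\inf_t\overline Y_t>0$, $\overline Y_T\geq\xi_T^e$, and $d\overline Y\preceq-\overline Y\,\overline k\,dt$ for some rate $\overline k\geq\kappa(\overline Y)$ with integrable paths. It need not be of class (D). It remains a supersolution when $\xi^e$ or $eH$ is decreased. By concavity, for each $x_0>0$,
\begin{equation}\label{eq:growth}
 |H(x)|+xH'(x)\leq C(x_0)(1+x),\qquad x\geq x_0.
\end{equation}
Hence, for regular $\xi$, the maxima of $|\kappa_t|$ and $|\kappa'_t|$ over a compact subset of $(0,\infty)$ have integrable paths.

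If $Y$ is a solution for $\xi$, then $s^eY$ is a solution for $s\xi$. Let $\mathfrak n$ be the supremum of $Y_0^{1/p}$ over $(p,h)$-solutions for streams financeable from $1$. Let $\mathfrak m$ be the supremum of $Y_0^{1/q}$ over $(q,h^\circ)$-solutions for elements of $\cD$. Since $\min_{y>0}(V_T(yM)+wy)=U_T(w/M)$, in a feasible market
\begin{equation}\label{eq:values}
 \bU=U_T(w\mathfrak n),\qquad\bV=U_T(w/\mathfrak m),
\end{equation}
with $U_T$ extended to $[0,\infty]$ by continuity. So $\bU\leq\bV$ means $\mathfrak{nm}\leq1$, and $\bU\geq\bV$ means $\mathfrak{nm}\geq1$. The same applies to $\bU_{\min}$ and $\bV_{\min}$.

Exactly one of $p,q$ is positive. From Lemma \ref{lem:holder} on, we label the two pairs $(p,h)$ and $(q,h^\circ)$ as
\[
 (a,H)\ \text{ and }\ (b,H^\circ),\qquad\text{with } 0<a<1,\quad b=\tfrac{a}{a-1}<0.
\]

\begin{lem}\label{lem:comp}
Let $(e,H)$ satisfy \eqref{eq:AE}. If $Y$ is a solution and $\overline Y$ a supersolution for $\xi$, then $Y\leq\overline Y$.
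\end{lem}

\begin{proof}
Take $C>1$ in \eqref{eq:AE} and let $\beta=1/C$. By \eqref{eq:kappa}, $v\kappa_t'(v)+\beta(\kappa_t(v)-C)\leq0$, so $v^\beta(\kappa_t(v)-C)$ is nonincreasing in $v$. Therefore
\[
 Y^\beta k-\overline Y^\beta\,\overline k\leq C\big(Y^\beta-\overline Y^\beta\big)\qquad\text{on }\{Y>\overline Y\}.
\]
The function $G(v,\overline v)=((v^\beta-\overline v^\beta)^+)^{1/\beta}$ is $C^1$ on $(0,\infty)^2$ and nonincreasing in $\overline v$. It is convex, because its epigraph $\{s\geq0,\ v\leq(\overline v^\beta+s^\beta)^{1/\beta}\}$ is convex. Thus $\Psi=G(Y,\overline Y)$ satisfies
\[
 d\Psi\succeq-\Psi^{1-\beta}\big(Y^\beta k-\overline Y^\beta\,\overline k\big)\,dt\succeq-C\Psi\,dt.
\]
Since $0\leq\Psi\leq Y$ and $\Psi_T=0$, \eqref{eq:zero} gives $\Psi=0$.
\end{proof}

\begin{lem}\label{lem:exist}
Let $\xi$ be regular and have an $(e,H)$-supersolution $\overline Y$ of class (D).
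\begin{enumerate}
\item[(i)] There is a solution $Y\leq\overline Y$.
\item[(ii)] Let $H_m$ be Inada functions such that each $eH_m$ is bounded from above and $eH_m\uparrow eH$. Then the $(e,H_m)$-solutions $Y^m$ increase to an $(e,H)$-solution which lies below every $(e,H)$-supersolution.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $K^0=\kappa(\overline Y)^-$ and $\underline Y_t=\expec_t[\xi_T^e\exp(-\int_t^TK^0_s\,ds)]$. Then $\inf_t\underline Y_t>0$. Since $\overline Y\exp(-\int_0^\cdot K^0_s\,ds)$ is a supermartingale, $\underline Y\leq\overline Y$. Let
\[
 K_t=K^0_t+\max_{\underline Y_t\leq v\leq\overline Y_t}\big|(v\kappa_t(v))'\big|,\qquad E_{t,s}=\exp\Big(-\int_t^sK_u\,du\Big).
\]
The paths of $K$ are integrable by \eqref{eq:growth}. On $[\underline Y_t,\overline Y_t]$, the function $v(\kappa_t(v)+K_t)$ is nondecreasing and at least $(K_t-K^0_t)v\geq0$. So the map
\[
 (\cT Y)_t=\expec_t\Big[E_{t,T}\,\xi_T^e+\int_t^TE_{t,s}\,Y_s\big(\kappa_s(Y_s)+K_s\big)\,ds\Big]
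\]
is monotone on processes between $\underline Y$ and $\overline Y$. The supersolution property gives $\cT\overline Y\leq\overline Y$. The lower bound on the integrand and Fubini's theorem give $\cT\underline Y\geq\underline Y$. By monotone convergence, $\cT^n\underline Y$ increases to a process with a c\`adl\`ag version $Y=\cT Y$. Integration by parts shows that $Y$ is a solution.

(ii) Each $(e,H_m)$ satisfies \eqref{eq:AE}. By (i) and Lemma \ref{lem:comp}, $Y^m$ exists, is unique, increases in $m$, and lies below every $(e,H)$-supersolution. Let $Y$ be the limit. The rates $k^m$ lie between $\underline k=eH_1(\xi\overline Y^{-1/e})$ and $\kappa(Y^1)$, which have integrable paths. They converge to $k=\kappa(Y)$ by Dini's theorem. The supermartingales $Y^m\exp(\int_0^\cdot\underline k_s\,ds)$ are c\`adl\`ag and increase in $m$, so $Y$ is c\`adl\`ag. Fatou's lemma, applied to the positive local martingales $Y^m\exp(\int_0^\cdot k^m_s\,ds)$, shows that $Y\exp(\int_0^\cdot k_s\,ds)$ is a supermartingale. Hence $Y$ is a supersolution of class (D). By (i) there is a solution below $Y$. It dominates every $Y^m$, so it equals $Y$.
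\end{proof}

\begin{lem}\label{lem:holder}
Let $\xi,\eta>0$ with $\ip\xi\eta<\infty$, and let $B$ be a $(b,H^\circ)$-supersolution for $\eta$ with rate $k^B$. Set $X_t=\expec_t[\int_t^T\xi_s\eta_s\,ds+\xi_T\eta_T]$. Then $\overline A=X^aB^{1-a}$ is an $(a,H)$-supersolution for $\xi$, with rate
\[
 \overline k=a\,\xi\eta/X+(1-a)k^B .
\]
It is of class (D) if $B$ is. For any $A_0>0$, the inequality $A_0\leq\overline A_0$ is equivalent to
\begin{equation}\label{eq:holder}
 A_0^{1/a}B_0^{1/b}\leq\ip\xi\eta .
\end{equation}
\end{lem}

\begin{proof}
The function $(u,v)\mapsto u^av^{1-a}$ is concave and increasing, so $d\overline A\preceq-\overline A\,\overline k\,dt$. Put $M=B^{1/b}$. Since $(1-a)b=-a$, we have $\overline A=(X/M)^a$, which gives the last claim, and $\overline A_T\geq\xi_T^a$. By \eqref{eq:young},
\[
 \overline k\geq a\Big(\frac{\xi M}{X}\cdot\frac{\eta}{M}-H^\circ\Big(\frac\eta M\Big)\Big)\geq aH\Big(\frac{\xi M}{X}\Big)=aH\big(\xi\overline A^{-1/a}\big).
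\]
Finally, $X$ is of class (D) and $\overline A\leq X+B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:min}]
The functions
\begin{equation}\label{eq:trunc}
 H_m:=m\big(1-\exp(-H/m)\big)
\end{equation}
are Inada functions with $H_m\leq m$ and $H_m\uparrow H$. Their conjugates satisfy $H_m^\circ\geq-m$ and $H^\circ_m\downarrow H^\circ$. So Lemma \ref{lem:exist} (ii) applies to both $(a,H)$ and $(b,H^\circ)$.
\end{proof}

Let $\cC$ be the set of streams financeable from $1$, and let $\cK$ be the set of nonnegative processes dominated a.e. by an element of $\cD$. The \emph{polar} of a set of nonnegative processes consists of the $\xi\geq0$ with $\ip\xi\eta\leq1$ for all $\eta$ in the set. We use Koml\'os' lemma in the form of \cite[Lemma A1.1]{DS}: a sequence of nonnegative functions has forward convex combinations which converge a.e. in $[0,\infty]$. The next result is standard, cf. \cite{Mon}.

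\begin{lem}\label{lem:polar}
If $\cD$ has a strictly positive element, then $\cC$ and $\cK$ are each other's polars.
\end{lem}

\begin{proof}
The hypothesis excludes unbounded profit with bounded risk. In that case $c\in\cC$ whenever $\ip{c}{Z/S^0}\leq1$ for all strictly positive local martingale deflators $Z$ of $S/S^0$, by \cite[Lemma 1]{CCFM}. Each such $Z/S^0$ is in $\cD$, so $\cC$ is the polar of $\cK$.

The set $\cK$ is convex and solid. By the bipolar theorem of \cite{BS}, it remains to show that it is closed. Let $\eta^n\leq D^n\in\cD$ and $\eta^n\to\eta$ a.e. After passing to convex combinations, $D^n\to\widetilde D\geq\eta$ a.e. By Fatou's lemma, $\widetilde D$ satisfies the supermartingale inequalities defining $\cD$ on a set of times of full measure which contains $0$ and $T$. Its right-continuous regularization $D$ satisfies them on $[0,T]$, equals $\widetilde D$ a.e., and has $D_0\leq1$. Hence $\eta\in\cK$.
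\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The two outer inequalities are clear. By Lemma \ref{lem:exist} (ii), a smallest $(a,H)$-solution lies below the supersolution of Lemma \ref{lem:holder}. So \eqref{eq:holder} holds, and $\bU_{\min}\leq\bV_{\min}$ by \eqref{eq:values}. We prove the converse.

Let $(\cK_a,\cK_b)$ be $(\cC,\cK)$ if $\gamma<1$, and $(\cK,\cC)$ if $\gamma>1$. Call the regular elements of $\cC$ and of $\cD$ \emph{proper}. The stream $S^0/(1+T)$ is proper, and by feasibility so is some $D\in\cD$. Fix a proper $\xi^0\in\cK_a$. Feasibility also gives a proper $\eta^0\in\cK_b$ with a $(b,H^\circ)$-supersolution $B^0$ of class (D). Indeed, for $\gamma<1$ take a density which has a dual. For $\gamma>1$, average $S^0/(1+T)$ with a stream in $\cC$ which has a utility.

Fix $0<\epsilon<1$ and set $\cK^\epsilon=\epsilon\eta^0+(1-\epsilon)\cK_b$. Every $\eta\in\cK^\epsilon$ satisfies $\ip{\xi^0}{\eta}\leq1$. Hence it is regular, and the variables $\int_0^T\eta_t\,dt$, $\eta\in\cK^\epsilon$, are bounded in probability. By Lemma \ref{lem:polar} and Fatou's lemma, $\cK^\epsilon$ is convex and contains the a.e. limits of its sequences.

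In Steps 1--3 we assume that $H$ is bounded from above. Then $aH$ and $bH^\circ$ are at most some $C>0$, and both pairs satisfy \eqref{eq:AE}. A regular $\eta$ with $\expec[\eta_T^b]<\infty$ has the supersolution $e^{C(T-t)}\expec_t[\eta_T^b]$, hence a unique $(b,H^\circ)$-solution $B(\eta)$. By Lemma \ref{lem:comp}, $M(\eta):=B(\eta)^{1/b}$ is nondecreasing and positively homogeneous in $\eta$.

\smallskip
\noindent\emph{Step 1: the gradient.} For such an $\eta$, write $B=B(\eta)$ and $M=M(\eta)$, and put $z=\eta/M$ and $x=(H^\circ)'(z)$. Define
\begin{equation}\label{eq:grad}
 N=\Big(\frac{M}{M_0}\Big)^{b-1}\exp\Big(\int_0^\cdot\big(bH^\circ(z_s)-x_sz_s\big)\,ds\Big).
\end{equation}
Let $\xi(\eta)$ equal $xN$ on $[0,T)$ and $N_T$ at $T$. The local martingale $Q=(B/B_0)\exp(\int_0^\cdot bH^\circ(z_s)\,ds)$ is of class (D). By the equality case of \eqref{eq:young},
\[
 N^a=Q\exp\Big(-\int_0^\cdot aH(x_s)\,ds\Big),\qquad NM=M_0\,Q\exp\Big(-\int_0^\cdot x_sz_s\,ds\Big).
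\]
So $NM$ is of class (D) and $NM+\int_0^\cdot\xi(\eta)_s\eta_s\,ds$ is a local martingale, which gives $\ip{\xi(\eta)}{\eta}=M_0$. Also $N^a=(NM)^aB^{1-a}$ is of class (D). Hence $N^a$ is an $(a,H)$-solution for $\xi(\eta)$ with initial value $1$. Lemmas \ref{lem:comp} and \ref{lem:holder} now yield
\begin{equation}\label{eq:support}
 M_0(\eta')\leq\ip{\xi(\eta)}{\eta'},\qquad\text{with equality for }\eta'=\eta.
\end{equation}
In particular $M_0$ is concave.

\smallskip
\noindent\emph{Step 2: continuity.} Let $\eta^n\to\eta$ a.e. in $\cK^\epsilon$, and put $\Delta^n=B(\eta^n)-B(\eta)$. We claim that $\expec|\Delta^n_t|\to0$ for each $t$. With $B=B(\eta)$ and $M=M(\eta)$, set
\[
 \rho^n_t=\int_0^t|b|\,B_s\,\big|H^\circ(\eta^n_s/M_s)-H^\circ(\eta_s/M_s)\big|\,ds.
\]
On each path the arguments of $H^\circ$ are bounded away from zero, uniformly in $n$, and $H^\circ(z)=o(z)$ at infinity. So for each $\sigma>0$ the integrand is at most $\sigma(\eta^n_s+\eta_s)$ plus a finite random constant. Bounded convergence gives $\rho^n_T\leq o(1)+\sigma\int_0^T(\eta^n_s+\eta_s)\,ds$ a.s. Hence $\rho^n_T\to0$ in probability.

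For $v>v'$ we have $v\kappa(v)-v'\kappa(v')\leq C(v-v')$. Therefore $d|\Delta^n|\succeq-C|\Delta^n|\,dt-d\rho^n$. With $\tau_n=\inf\{t:\rho^n_t\geq\sigma\}\wedge T$,
\[
 \expec|\Delta^n_{t\wedge\tau_n}|\leq e^{CT}\big(\expec|\Delta^n_{\tau_n}|+\sigma\big).
\]
Now $\prob(\tau_n<T)\to0$, $\Delta^n_T\to0$ a.s., and all $|\Delta^n|$ are dominated by the martingale $e^{CT}\expec_t[(\epsilon\eta^0_T)^b]$. Letting $n\to\infty$ and then $\sigma\to0$ proves the claim.

\smallskip
\noindent\emph{Step 3: the first order condition.} By Koml\'os' lemma, concavity and Step 2, $M_0$ attains its maximum $\mu$ over $\cK^\epsilon$ at some $\eta^*$. For $\eta\in\cK^\epsilon$ and $0<s\leq\frac12$, put $\eta^s=(1-s)\eta^*+s\eta$. By \eqref{eq:support},
\[
 \mu\geq\ip{\xi(\eta^s)}{\eta^s}\geq(1-s)\mu+s\ip{\xi(\eta^s)}{\eta},
\]
so $\ip{\xi(\eta^s)}{\eta}\leq\mu$. By Step 2, along a sequence $s\downarrow0$ we have $M(\eta^s)\to M(\eta^*)$ a.e. and at time $0$. Moreover $M(\eta^*)/2\leq M(\eta^s)\leq M(\eta^*+\eta)$. By \eqref{eq:growth}, dominated convergence applies pathwise in \eqref{eq:grad}, so $\xi(\eta^s)\to\xi(\eta^*)$ a.e. Fatou's lemma gives $\ip{\xi(\eta^*)}{\eta}\leq\mu$ for all $\eta\in\cK^\epsilon$. By Lemma \ref{lem:polar},
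\begin{equation}\label{eq:inpolar}
 (1-\epsilon)\,\xi(\eta^*)/\mu\in\cK_a.
\end{equation}

\smallskip
\noindent\emph{Step 4: general $H$.} Apply Steps 1--3 to the functions $H_m$ in \eqref{eq:trunc}. This gives maps $M^m$, maximizers $\eta^m$, maxima $\mu_m$, and gradients $\xi^m$. By Lemma \ref{lem:comp}, $M^m$ decreases in $m$. The process $\epsilon^bB^0$ is a supersolution for every $\eta\in\cK^\epsilon$, with respect to $H^\circ$ and to each $H^\circ_m$. So $\mu_m\downarrow\mu_\infty>0$.

Let $\widehat\eta\in\cK^\epsilon$ be a limit of forward convex combinations of $(\eta^m)$. Since $M^m_0(\eta^j)\geq\mu_\infty$ for $j\geq m$, concavity and Step 2 give $M^m_0(\widehat\eta)\geq\mu_\infty$ for all $m$. Choose a proper $\widetilde\eta\in\cK_b$ with $\widetilde\eta\geq\widehat\eta$ a.e. By Lemma \ref{lem:exist} (ii), its smallest $(b,H^\circ)$-solution $B$ satisfies $B_0^{1/b}\geq\mu_\infty$.

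By \eqref{eq:inpolar} and mixing with $\xi^0$, there is a proper $\widetilde\xi\in\cK_a$ with $\widetilde\xi\geq(1-\epsilon)^2\xi^m/\mu_m$ a.e. Lemma \ref{lem:holder}, applied with $\eta^0$ and $B^0$, gives it a supersolution of class (D). So it has a smallest $(a,H)$-solution $A$. This $A$ is an $(a,H_m)$-supersolution for $(1-\epsilon)^2\xi^m/\mu_m$. Step 1 and Lemma \ref{lem:comp} give $A_0^{1/a}\geq(1-\epsilon)^2/\mu_m$. Thus
\[
 A_0^{1/a}B_0^{1/b}\geq(1-\epsilon)^2\mu_\infty/\mu_m.
\]
Let $m\to\infty$ and then $\epsilon\to0$. By \eqref{eq:values}, $\bU_{\min}\geq\bV_{\min}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (i). By Lemma \ref{lem:AE} (ii), Lemma \ref{lem:comp} applies to both equations, which gives (iv) and (v). Together with Lemma \ref{lem:holder}, it gives \eqref{eq:holder} for all solutions. Hence $\mathfrak{nm}\leq1$, which is (ii) for feasible markets. In other markets (ii) is trivial. Theorem \ref{thm:hard} then gives (iii). If (i) fails, each of (ii)--(v) fails by Theorem \ref{thm:example}, which is proved next.
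\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
In this proof $x$ and $z$ are always related by $z=h'(x)$.

\smallskip
\noindent\emph{Step 1: points of small elasticity.} Let $\omega(z)$ be the larger of two maxima: that of $uh'(u)$ for $u$ between $x$ and $2^{1/p}x$, and that of $u(h^\circ)'(u)$ for $u$ between $z$ and $2^{1/q}z$. Then $\omega$ is continuous and $\omega(z)\geq xz$. We claim that
\begin{equation}\label{eq:flat}
 \sup_{z>0}\ \frac{ph(x)}{1+\omega(z)}=\infty.
\end{equation}
By Lemma \ref{lem:AE} (ii), there are $u>0$ for which $bH^\circ(u)/(1+s)$ is arbitrarily large, where $s=u(H^\circ)'(u)$. Put $\lambda=2^{-1/b}>1$. Take $x=\lambda u$ if $\gamma>1$, and $z=\lambda u$ if $\gamma<1$. Since derivatives of Inada functions decrease, $xz\leq\lambda s$ and $\omega(z)\leq2^{1/a}\lambda s$. By concavity, $bH^\circ(\lambda u)\geq bH^\circ(u)-|b|\lambda s$. The left side is $ph(x)$ if $\gamma>1$. If $\gamma<1$, it is $qh^\circ(z)$, which is at most $ph(x)/\gamma$ by \eqref{eq:rates}. This proves \eqref{eq:flat}.

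Fix $0<\epsilon<\min\{T/2,1/(3K)\}$ and $L=\max\{1,\gamma\}\log4$. For $n\geq1$ choose $z^{(n)}$, with associated $x^{(n)}$, such that
\[
 ph(x^{(n)})\geq L\,\epsilon^{-1}2^n\big(1+\omega(z^{(n)})\big).
\]

\smallskip
\noindent\emph{Step 2: the construction.} Starting from time $0$, lay out consecutive stages $n=1,2,\dots$. Stage $n$ consists of three consecutive deterministic intervals $I_n,J_n,R_n$. The first has length $L/(ph(x^{(n)}))$. The other two have positive lengths fixed below.

Let $E_n$ be the event that $W$ has a positive increment over each of $J_1,\dots,J_n$. Let $\nu$ be the first $n$ for which $E_n$ fails, which is finite a.s., and let $\tau$ be the end of stage $\nu$. Define
\[
 Q_t=\epsilon+(1-\epsilon)\,2^n\,\prob(E_n\,|\,\F_t)\qquad\text{for $t$ in stage $n$},
\]
and $Q_t=\epsilon$ after all stages. Then $Q$ is a martingale up to the end of each stage, $Q_0=1$, and $Q=\epsilon$ from the end of $J_\nu$ on. So $Q$ is a continuous local martingale. Put $\ell_n=\epsilon+(1-\epsilon)2^n$. For $n\leq\nu$, we have $Q=\ell_{n-1}$ on $I_n$.

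Define a continuous adapted process $\zeta$ as follows. For $n\leq\nu$, it equals $z^{(n)}\ell_{n-1}^{1/q}$ on $I_n\cup J_n$ and is linear on $R_n$. From $\tau$ on, it equals $\epsilon^{1/q}$. Put $z_t=\zeta_tQ_t^{-1/q}$, with associated $x_t$. Then $z_t=z^{(n)}$ on $I_n$ for $n\leq\nu$, and $z_t=1$ from $\tau$ on.

For $n\leq\nu$ and $t\in J_n\cup R_n$, the value $z_t$ lies in a deterministic compact set $Z_n\subset(0,\infty)$ which does not depend on the lengths of the intervals. Choose these lengths so that
\[
 |J_n\cup R_n|\ \max_{z\in Z_n}\big(1+|h(x)|+\omega(z)\big)\leq\epsilon2^{-n}.
\]
By Step 1, also $|I_n|(1+\omega(z^{(n)}))\leq\epsilon2^{-n}$. Hence all stages end by time $2\epsilon<T$. There is also a deterministic function $\overline\omega\geq0$ with
\begin{equation}\label{eq:omega}
 \omega(z_t)\leq\overline\omega(t)\quad\text{for }t\leq\tau,\qquad\int_0^T\overline\omega(t)\,dt\leq2\epsilon.
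\end{equation}

Now set
\[
 N=Q^{1/p}\exp\Big(-\int_0^\cdot h(x_s)\,ds\Big),\qquad M=Q^{1/q}\exp\Big(-\int_0^\cdot h^\circ(z_s)\,ds\Big).
\]
Let $c=xN$ on $[0,T)$ and $c_T=N_T$. Let $y_0=z^{(1)}$ and
\[
 y_0D=zM=\zeta\exp\Big(-\int_0^\cdot h^\circ(z_s)\,ds\Big).
\]
Then $D_0=1$, the paths of $D$ are positive and Lipschitz, and $y_0D_T=M_T$. We take $r=-D'/D$ in \eqref{eq:model}, so that $D=1/S^0$.

\smallskip
\noindent\emph{Step 3: boundedness.} The processes $N^p$ and $M^q$ have the form $Y=Q\exp(-\int_0^\cdot k_s\,ds)$, with $k=ph(c/N)$ and $k=qh^\circ(y_0D/M)$ respectively. So $Y+\int_0^\cdot Y_sk_s\,ds$ is a local martingale. By \eqref{eq:rates}, over a stage $n\leq\nu$ the integrals of $k$ and $|k|$ equal $L+O(2^{-n})$ in the first case, and $L/\gamma+O(2^{-n})$ in the second. The error bounds are deterministic. By the choice of $L$, we get $Y\leq C2^n4^{-n}$ in stage $n\leq\nu$. After $\tau$, both $Q$ and $k$ are deterministic constants. Hence $Y$ and $\int_0^TY_s|k_s|\,ds$ are bounded. Thus $N^p$ is a $(p,h)$-solution for $c$, and $M^q$ is a $(q,h^\circ)$-solution for $y_0D$. Both have initial value $1$, and (ii) holds.

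\smallskip
\noindent\emph{Step 4: the cost.} By \eqref{eq:young}, $NM=Q\exp(-\int_0^\cdot x_sz_s\,ds)$. Since $Q=\epsilon$ on $[\tau,T]$,
\[
 \int_\tau^Tx_sz_sN_sM_s\,ds+N_TM_T=N_\tau M_\tau\leq\epsilon.
\]
With \eqref{eq:omega} and $\expec[Q_t]\leq1$, this gives
\[
 y_0\ip cD\leq\int_0^T\overline\omega(t)\,\expec[Q_t]\,dt+\epsilon\leq3\epsilon<1/K.
\]
By martingale representation, $c$ is financeable from $w_0=\ip cD$. The stream $(w/w_0)c$ is then financeable from $w$ and has a utility with initial value $U_T(w/w_0)$. On the other side, $V=V_T(yM/y_0)$ is a dual for $yD$. The minimum of $V_0+wy$ over $y$ is $U_T(wy_0)$. This proves (i), with $w_1=w/w_0$ and $w_2=wy_0$.

\smallskip
\noindent\emph{Step 5: second solutions.} Let $Y=Q\exp(-\int_0^\cdot k_s\,ds)$ be either solution from Step 3. Put
\[
 \phi(t)=\tfrac12\exp\Big(-\int_t^T\overline\omega(s)\,ds\Big),\qquad j=1-\phi\,\frac{Q-\epsilon}{Q}\in[\tfrac12,1].
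\]
Then $j_0<1$, and $j=1$ on $[\tau,T]$. The process $jY=(Q-\phi(Q-\epsilon))\exp(-\int_0^\cdot k_s\,ds)$ has rate $k+\overline\omega(1-j)/j$. By \eqref{eq:kappa}, \eqref{eq:omega} and the definition of $\omega$,
\[
 \kappa(jY)-\kappa(Y)\leq\overline\omega\log(1/j)\leq\overline\omega\,(1-j)/j.
\]
So $jY$ is a bounded supersolution. Lemma \ref{lem:exist} (i) gives a solution $\widetilde Y\leq jY$, and $\widetilde Y_0<Y_0$. Its rate satisfies $\widetilde k\geq k$, so $\widetilde Y\widetilde k^-\leq Yk^-$. By Remark \ref{rem:def}, it yields a solution of \eqref{eq:MX}. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
If $\gamma>1$ and $f$ is concave in $u$, apply Lemma \ref{lem:AE} (iii) and Theorem \ref{thm:main}. In the other cases, let $A$ be an $(a,H)$-solution for $\xi$ and $B$ a $(b,H^\circ)$-solution for $\eta$, where one of $\xi,\eta$ is in $\cC$ and the other is some $D\in\cD$. Let $\overline A$ and $\overline k$ be as in Lemma \ref{lem:holder}, and let $k$ be the rate of $A$. By Theorem \ref{thm:hard}, it suffices to prove $A\leq\overline A$. The hypothesis on $S^0$ makes $e^{-Rt}D_t$ a supermartingale.

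\smallskip
\noindent\emph{Case $\gamma<1$.} Here $\eta=D$. We first bound $z=DB^{-1/b}$ from below. Since $D_T^b$ is integrable, Jensen's inequality shows that $(e^{-Rt}D_t)^b$ is a submartingale of class (D). Let $C=R+H^\circ(1)^+$ and $\underline B_t=(e^{C(T-t)}D_t)^b$. Then $d\underline B\succeq-\underline B\,\underline k\,dt$, where $\underline k=b(C-R)\leq0$. On $\{\underline B>B\}$ we have $z\leq1$, so $k^B\geq\underline k$. Therefore $d(\underline B-B)^+\succeq0$. By \eqref{eq:zero}, $B\geq\underline B$, and hence $z\geq e^{-CT}$.

Now $\overline k=a(\xi z\overline A^{-1/a}-H^\circ(z))$, and $k\leq a(\xi zA^{-1/a}-H^\circ(z))$ by \eqref{eq:young}. Since $v^{1-1/a}$ decreases in $v$, on $\{A>\overline A\}$ we have
\[
 Ak-\overline A\,\overline k\leq-aH^\circ(z)\,(A-\overline A)\leq a\,|H^\circ(e^{-CT})|\,(A-\overline A).
\]
Apply \eqref{eq:zero} to $(A-\overline A)^+$.

\smallskip
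\noindent\emph{Case $\gamma>1$, $f$ convex in $u$.} Here $\xi=D$. The process $\alpha=D^a$ satisfies $d\alpha\preceq aR\alpha\,dt$ and $\expec[\alpha_t]\leq C_1:=e^{RT}$. Write $\kappa_t(v)=\Lambda(\alpha_t/v)$, where $\Lambda(u)=aH(u^{1/a})$. The function $g(d,\cdot)$ is a supremum of convex functions, and $p<0$. So $v\kappa_t(v)=\frac p\gamma g(D_t,v/p)$ is concave in $v$, and hence $\Lambda$ is concave. Put
\[
 \Gamma(u)=\Lambda(1+u)-\Lambda(1)+1.
\]
Then $\Gamma\geq1$ is concave and increasing on $[0,\infty)$. The difference $\Lambda-\Gamma$ is nondecreasing and at most some $C\geq0$. The function $v\Gamma(\alpha/v)$ is jointly concave and nondecreasing in $(\alpha,v)$.

Suppose first that $\int_1^\infty du/(u\Gamma(u))=\infty$. Put $\Delta=(A-\overline A)^+$. On $\{\Delta>0\}$,
\[
 Ak-\overline A\,\overline k\leq\Delta\,\Lambda(\alpha/A)\leq\Delta\big(\Gamma(\alpha/\Delta)+C\big).
\]
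By localization and Jensen's inequality, the bounded function $m(t)=\expec[\Delta_t]$ satisfies
\[
 m(t)\leq\int_t^Tm(s)\big(\Gamma(C_1/m(s))+C\big)\,ds,
\]
where the integrand is $0$ if $m(s)=0$. Osgood's lemma gives $m=0$.

Suppose now that $\int_1^\infty du/(u\Gamma(u))<\infty$. We use an analogue of the time shift for autonomous differential equations. Let $\Phi(s,\alpha,v)$ solve
\[
 \partial_s\Phi=\Phi\,\Gamma(\alpha/\Phi),\qquad\Phi(0,\alpha,v)=v.
\]
It is $C^1$. In $(\alpha,v)$ it is positively homogeneous, concave and nondecreasing, because its Euler approximations are. With $\varrho=\Gamma(\alpha/\Phi)/\Gamma(\alpha/v)\in(0,1]$, we have $v\Phi_v=\varrho\Phi$ and $\alpha\Phi_\alpha=(1-\varrho)\Phi$. Since $u\Gamma'(u)\leq\Gamma(u)$, the derivative of $1/\Gamma(\alpha/\Phi)$ in $s$ is at most $1$. Hence
\begin{equation}\label{eq:shift}
 1-\varrho\leq s\,\Gamma(\alpha/\Phi).
\end{equation}
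Let $s(t)=s_0e^{-(aR+C)t}$ with $s_0>0$, and put $\Sigma_t=\Phi(s(t),\alpha_t,\overline A_t)\geq\overline A_t$. Then $d\Sigma\preceq-\Sigma k^\Sigma\,dt$, where
\[
 k^\Sigma=\varrho\,\overline k-aR(1-\varrho)+(aR+C)\,s\,\Gamma(\alpha/\Sigma).
\]
Since $\Lambda-\Gamma$ is nondecreasing and at most $C$,
\[
 \varrho\,\overline k\geq\varrho\,\Lambda(\alpha/\overline A)\geq\Gamma(\alpha/\Sigma)+\varrho\,(\Lambda-\Gamma)(\alpha/\Sigma)\geq\Lambda(\alpha/\Sigma)-C(1-\varrho).
\]
With \eqref{eq:shift}, this gives $k^\Sigma\geq\Lambda(\alpha/\Sigma)$, so $\Sigma$ is a supersolution. Moreover
\[
 s(T)\leq s(t)=\int_{\alpha_t/\Sigma_t}^{\alpha_t/\overline A_t}\frac{du}{u\Gamma(u)}\leq\int_{\alpha_t/\Sigma_t}^{\infty}\frac{du}{u\Gamma(u)},
\]
so $\alpha/\Sigma$ is at most a constant $C_2$. On $\{A>\Sigma\}$ we therefore have $Ak-\Sigma k^\Sigma\leq\Lambda(C_2)(A-\Sigma)$. By \eqref{eq:zero}, $A\leq\Sigma$. Letting $s_0\downarrow0$ gives $A\leq\overline A$.
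\end{proof}

\end{document}
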